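# The Range of Validity of the Straight-Line Lax Formula for Maximum-Cost Problems with State-Independent Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a constant velocity minimizes the maximum cost over a time horizon, for time-invariant convexified problems whose dynamics and stage cost do not depend on the state. Without a state constraint, this holds for all such dynamics and stage costs, all horizons, and all initial states exactly when the continuous terminal cost is convex, concave, or quadratic. The classification extends to closed constraint sets that are connected by Lipschitz curves. For a convex constraint set and any $C^1$ terminal cost outside the classification, we construct one problem for which no finite number of straight segments is exact. If the gradient is locally Lipschitz, the error of that problem with $N$ segments has exact order $N^{-2}$.

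## I. Introduction

This paper studies the first of the two problems of Lee and Tomlin [1], in which the controller minimizes the largest value that the accumulated stage cost plus the terminal cost takes over a horizon. We ask for which terminal costs and state constraints the search over control signals reduces to a search over one velocity.

For a fixed terminal time and a convex Hamiltonian $H(p)$, this reduction is the classical Lax formula [2]–[4], and it places no convexity requirement on the terminal cost $g$. Together with the Hopf formula, it allows Hamilton-Jacobi (HJ) equations to be solved without a spatial grid [5]. In the terminology of [1], the derivation has two steps. Step 1 produces a control problem that is convex in the velocity. Step 2 replaces the velocity signal by a single vector. Step 1 has been extended to state constraints [6], [7] and to the maximum cost [1].

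Step 2 is left open in [1]. The time-invariant maximum-cost problem has the non-convex Hamiltonian $\min\{0,H\}$, which the conjugation argument of [1] cannot handle. The classical averaging argument also fails, since straightening a trajectory between its endpoints can raise the cost at intermediate times.

The closest earlier work concerns the equivalent obstacle problem [8]. Barron and Jensen [9], extending a formula of Subbotin, obtained Hopf formulae for convex, concave, and quasiconvex data; see also the survey [10]. The straight-line expression (3) below, with opposite signs and no state constraint, is also due to Barron and Jensen [11]. As we recall the abstract of [11], it announces the formula for convex $H$ and continuous $g$. We could not consult the text and make no claim about its precise hypotheses. Section VI-B shows that those two hypotheses alone do not suffice.

This paper finds the exact range of validity of that formula. For time-invariant problems with state-independent dynamics and stage cost, the contributions are the following.

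1. Let $g$ be continuous, and let the constraint set $S$ be closed and connected by Lipschitz curves. The formula holds for all Lagrangians, horizons, and initial states if and only if either $S$ and $g|_S$ are convex, or $S$ is an affine subspace and $g|_S$ is concave or quadratic. The convex case is elementary. Indefinite quadratics lie outside the classes treated in [9].
2. If $S$ is convex and $g$ is $C^1$, there is no intermediate case. Either one segment is always exact, or some problem defeats every finite number of segments.
3. For quadratic $g$ of any signature, an ellipsoidal velocity set, an affine Lagrangian, and no state constraint, logarithmically many semidefinite programs compute the value to a given accuracy.

Section II defines the problem. Section III proves the classification, and Section IV treats finitely many segments. Section V gives the algorithm, Section VI gives two examples, and Section VII concludes.

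## II. The Maximum-Cost Problem and the Step-1 Lax Formula

Consider dynamics $\dot{\mathrm x}=f(\alpha)$ and a stage cost $L(\alpha)$, where $f$ and $L$ are continuous on a compact control set $A$. Let

$$H(p)=\max_{a\in A}\,\{-p\cdot f(a)-L(a)\}.$$

The step-1 formula of [1] uses the stage cost $\Lambda(v)=H^*(-v)$, which is finite exactly on $K=\operatorname{co}f(A)$. Accordingly, a *Lagrangian* is a bounded, lower semicontinuous, convex function $\Lambda$ on a nonempty compact convex set $K\subset\mathbb R^n$. The set $K$ is part of the Lagrangian. We write $S$ for the set of states that satisfy the state constraint.

**Problem 1.** For $T>0$ and $x\in S$, find $\varphi(T,x):=\inf J(\mathrm x)$, where

$$J(\mathrm x):=\max_{\tau\in[0,T]}\Big\{\int_0^\tau\Lambda(\dot{\mathrm x}(s))\,ds+g(\mathrm x(\tau))\Big\},\tag{1}$$

over Lipschitz trajectories subject to

$$\mathrm x(0)=x,\qquad \dot{\mathrm x}(s)\in K\ \text{a.e.},\qquad \mathrm x(s)\in S\ \text{for } s\in[0,T].\tag{2}$$

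Such trajectories are called *admissible*, and $\inf\emptyset=+\infty$.

**Assumption 1 (Continuity and connectedness).**

1. $g:\mathbb R^n\to\mathbb R$ is continuous.
2. $S$ is nonempty and closed, and any two of its points are joined by a Lipschitz curve in $S$.

Let $\varphi^{(N)}\ge\varphi$ be the infimum over admissible trajectories that are piecewise affine with at most $N$ pieces. The switching times are free. The *step-2 Lax formula* is

$$\varphi^{(1)}(T,x)=\min_{\substack{v\in K\\ x+[0,T]v\subset S}}\ \max_{\tau\in[0,T]}\big\{\tau\Lambda(v)+g(x+\tau v)\big\}.\tag{3}$$

The objective is lower semicontinuous and the feasible set is compact, so the minimum is attained whenever that set is nonempty.

**Remark 1.** All results concern the convexified Problem 1. It is the original control problem when $A=K$, $f(a)=a$, and $L=\Lambda$, and every counterexample below has this form. For other systems, state constraints can cause a relaxation gap [12], which we do not study.

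## III. The Step-2 Lax Formula

### A. Sufficient condition under which a trajectory can be straightened

The classical argument uses the mean velocity over the whole horizon. We use the mean velocity over an initial interval $[0,s]$ and select $s$ by a connectedness argument.

**Lemma 1 (Straightening).** Suppose Assumption 1 holds, $S$ is an affine subspace, and the restriction of $g$ to each line in $S$ is convex or concave. Let $\mathrm x$ be admissible and let $z>J(\mathrm x)$. Then, for some $s\in(0,T]$, the constant velocity $v_s=(\mathrm x(s)-x)/s$ is admissible on $[0,T]$ and has cost at most $z$.

**Proof.** See Appendix A.

### B. Functions that are convex or concave on every line

Lemma 1 allows $g$ to be convex on some lines and concave on others. Only quadratics use this freedom.

**Lemma 2 (Trichotomy).** A continuous function on $\mathbb R^n$ is convex or concave on each line if and only if it is convex, concave, or a polynomial of degree at most two.

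**Proof.** See Appendix B.

Lemma 2 is a counterpart, for graphs, of the classification of surfaces and hypersurfaces of order two by Marchaud [13] and Bisztriczky [14]. We give a direct proof that needs no differentiability and allows flat pieces.

### C. The formula and its converse

**Condition 1.** At least one of the following holds.

1. $S$ is convex, and $g$ is convex on $S$.
2. $S$ is an affine subspace, and $g$ is concave on $S$.
3. $S$ is an affine subspace, and $g|_S$ is a polynomial of degree at most two.

Two lemmas prepare the converse. The first deals with the constraint set.

**Lemma 3 (Convexity of the constraint set).** Suppose Assumption 1 holds. If $\varphi\equiv\varphi^{(1)}$ for every affine Lagrangian, then $S$ is convex.

**Proof.** See Appendix C.

The second finds a line along which the cost, after an affine tilt, has a ridge, then a valley, and then a wall.

**Lemma 4 (Ridge, valley, and wall).** Suppose Assumption 1 holds, $S$ is convex, and Condition 1 fails. Then there exist $x\in S$, $e\ne0$, $\lambda,z\in\mathbb R$, and $0<\rho_1<\rho_2<\rho_3$ such that

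$$\psi(r):=z-\lambda r-g(x+re)\tag{4}$$

has the following properties:

- (a) $x+re\in S$ and $\psi(r)\ge0$ for $r\in[0,\rho_2]$;
- (b) $\psi(\rho_1)=0$, $h:=\psi(\rho_2)>0$, and $\psi<h/2$ on $[0,\rho_1]$;
- (c) $x+\rho_3e\notin S$ or $\psi(\rho_3)<0$.

**Proof.** See Appendix D.

A controller can cross the ridge at full speed and then wait in the valley. No constant velocity does both, and this gives the converse in the following theorem.

**Theorem 1 (Range of validity of the step-2 Lax formula).** Under Assumption 1, the following are equivalent.

1. $\varphi(T,x)=\varphi^{(1)}(T,x)$ for every Lagrangian, every $T>0$, and every $x\in S$.
2. The same identity holds for every affine Lagrangian, every $T>0$, and every $x\in S$.
3. Condition 1 holds.

In particular, for $S=\mathbb R^n$, formula (3) is always exact if and only if $g$ is convex, concave, or quadratic.

**Proof.** See Appendix E.

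**Remark 2.** The failure does not depend on degenerate velocity sets. If $S$ is convex and Condition 1 fails, then (3) also fails for a strongly convex $C^1$ Lagrangian on a ball. See Appendix E, part (iii).

## IV. Analysis of Formulae with Finitely Many Segments

When (3) fails, one might hope that a few more segments restore exactness. For differentiable costs, they do not.

**Theorem 2 (One segment or infinitely many).** Suppose $S$ is nonempty, closed, and convex, $g\in C^1(\mathbb R^n)$, and Condition 1 fails. Then there exist a continuous Lagrangian, $T>0$, and $x\in S$ such that

$$\varphi(T,x)<\varphi^{(N)}(T,x)\qquad\text{for all }N\ge1.\tag{5}$$

If $\nabla g$ is also locally Lipschitz, the same data satisfy, for some $\kappa>0$,

$$\frac{\kappa}{N^2}\le\varphi^{(N)}(T,x)-\varphi(T,x)\le\frac{MV^2T^2}{8N^2}\qquad\text{for all }N\ge1.\tag{6}$$

Here $V=\max_{v\in K}|v|$, and $M$ is a Lipschitz constant of $\nabla g$ on the ball of radius $VT$ about $x$. The upper bound holds for every Lagrangian and every $(T,x)$ at which $\varphi$ is finite.

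**Proof.** See Appendix F.

**Remark 3.** Differentiability cannot be dropped. If $S$ is convex and $g=\min_{i\le k}g_i$ with each $g_i:\mathbb R^n\to\mathbb R$ convex, then $\varphi\equiv\varphi^{(k)}$.

To see this, fix an admissible $\mathrm x$. The closed sets

$$E_i=\Big\{\tau\in[0,T]:\int_0^\tau\Lambda(\dot{\mathrm x})\,ds+g_i(\mathrm x(\tau))\le J(\mathrm x)\Big\}$$

cover $[0,T]$. Put $t_0=0$. If $t_j<T$, some $E_i$ accumulates at $t_j$ from the right, and so contains $t_j$. Put $t_{j+1}=\max E_i$. No index is used twice, so $T$ is reached in at most $k$ steps. By Jensen's inequality and the convexity of the $g_i$, the interpolant of $\mathrm x$ at the times $t_j$ has cost at most $J(\mathrm x)$.

**Table I.** Number of segments needed for exactness over all Lagrangians, horizons, and initial states, under Assumption 1.

| $S$ | $g$ | Segments |
|---|---|---|
| convex | convex on $S$ | 1 |
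| affine subspace | concave or quadratic on $S$ | 1 |
| convex | $C^1$, Condition 1 fails | no finite number |
| convex | minimum of $k$ convex functions, Condition 1 fails | between 2 and $k$ |
| non-convex | continuous | more than 1 |

## V. Numerical Algorithm for Quadratic Terminal Costs

For an indefinite quadratic $g$, the convexity conditions of [1] do not apply. Theorem 1 nevertheless leads to a global method.

Let $S=\mathbb R^n$, let $g$ be quadratic with Hessian $Q$, and let $\Lambda$ be affine on an ellipsoid $K$. Define

$$a(v)=\Lambda(v)+\nabla g(x)\cdot v,\qquad q(v)=\tfrac12v^\top Qv.$$

**Corollary 1 (Level test).** For $\zeta>0$, we have $\varphi(T,x)\le g(x)+\zeta$ if and only if at least one of the following values is nonpositive:

$$\min\{Ta(v)+T^2q(v)-\zeta:\ v\in K,\ Ta(v)\le2\zeta\},\tag{7}$$

$$\min\{a(v)^2+4\zeta q(v):\ v\in K,\ Ta(v)\ge2\zeta\}.\tag{8}$$

**Proof.** See Appendix G.

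Both problems minimize a quadratic over the intersection of an ellipsoid and a half-space. Sturm and Zhang [15] proved that such a problem, convex or not, has an exact semidefinite reformulation of size polynomial in $n$.

**Algorithm 1.** Computing $\varphi(T,x)$ to accuracy $\epsilon$.

1. Set $\zeta_-=0$. Set $\zeta_+$ to the cost of the center of $K$, used as a constant velocity, minus $g(x)$.
2. If $\zeta_+-\zeta_-\le\epsilon$, return $g(x)+\zeta_+$.
3. Solve (7) and (8) with $\zeta=(\zeta_-+\zeta_+)/2$.
4. If either value is nonpositive, set $\zeta_+=\zeta$. Otherwise set $\zeta_-=\zeta$. Go to line 2.

Since $\varphi\ge g$, the interval $[\zeta_-,\zeta_+]$ always contains $\varphi(T,x)-g(x)$. If its initial length is $\bar\zeta>\epsilon$, the algorithm solves $2\lceil\log_2(\bar\zeta/\epsilon)\rceil$ subproblems. Neither time nor space is discretized.

## VI. Examples

### A. A saddle-shaped cost

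Let $S=\mathbb R^2$, $g(x)=x_1x_2$, $K=\{1\}\times[-1,1]$, $\Lambda=0$, $x=(-1,\tfrac12)$, and $T=2$. Theorem 1 gives

$$\varphi(T,x)=\min_{|w|\le1}\ \max_{\tau\in[0,2]}(\tau-1)(\tfrac12+\tau w)=0,$$

and the only minimizer is $w=-\tfrac12$.

The trajectory with $\dot{\mathrm x}_2=-\tfrac12$ on $[0,1]$ and $\dot{\mathrm x}_2=-1$ on $[1,2]$ is also optimal. Its mean velocity has $w=-\tfrac34$, whose cost is $\tfrac1{48}$. Thus averaging over the whole horizon fails even where (3) is exact, and the freedom to choose $s$ in Lemma 1 is needed.

### B. Failure for a quadratic Lagrangian

Let $S=\mathbb R$ and $\Lambda(v)=(v-1)^2$ on $[-V,V]$, where $V\ge1$. Take $x=0$, $T=11/3$, and the bounded Lipschitz cost

$$g(x)=\min\big\{\max\{x-3,0\},\ |x-2|-1,\ 1\big\}.$$

Use velocity $1$ until time $1$, and velocity $\tfrac12$ afterwards. The expression in braces in (1) vanishes until time $1$. At time $1+s$, it equals $-s/4$ for $s\le2$ and $3s/4-2$ for $2\le s\le8/3$. Hence $\varphi(T,0)=0$.

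A constant velocity $v\ne1$ has positive cost, because $g$ vanishes near $0$. The velocity $v=1$ has cost $g(11/3)=2/3$. Hence $\varphi^{(1)}(T,0)>0$.

The same computation applies with unrestricted velocities, since the objective in (3) is then continuous and coercive. In that case $H(p)=p^2/4-p$.

## VII. Conclusion and Future Work

Under Assumption 1, the straight-line Lax formula solves the maximum-cost problem for every state-independent Lagrangian exactly when Condition 1 holds. For convex constraint sets and $C^1$ costs, allowing a fixed finite number of segments does not enlarge this class. The corresponding classifications for a single fixed Lagrangian and for time-varying terminal costs are not addressed here.

## Appendix

### A. Proof of Lemma 1

(i) For $s\in(0,T]$ and $\tau\in[0,T]$, let

$$\bar\Lambda_s=\frac1s\int_0^s\Lambda(\dot{\mathrm x}(t))\,dt,\qquad F_s(\tau)=\tau\bar\Lambda_s+g(x+\tau v_s).$$

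Then $v_s\in K$, the points $x+\tau v_s$ lie in $S$, and $\Lambda(v_s)\le\bar\Lambda_s$ by Jensen's inequality. It therefore suffices to find $s$ with $F_s\le z$ on $[0,T]$.

The function $F_s(\tau)$ is jointly continuous, and it is convex or concave in $\tau$. Moreover,

$$F_s(0)\le J(\mathrm x)<z,\qquad F_s(s)\le J(\mathrm x)<z.\tag{9}$$

(ii) Define two relatively open subsets of $(0,T]$:

$$U_1=\{s:\max_{[0,s]}F_s>z\},\qquad U_2=\{s:\max_{[s,T]}F_s>z\}.$$

Suppose $s$ lies in both. By (9), there are $0<\tau_1<s<\tau_2$ with $F_s(\tau_1)>z$ and $F_s(\tau_2)>z$. Then $F_s$ is not convex on $[0,s]$ and not concave on $[\tau_1,\tau_2]$, a contradiction. So $U_1$ and $U_2$ are disjoint.

(iii) By (9), $T\notin U_2$. Since $K$ and $\Lambda$ are bounded, $\max_{[0,s]}F_s\to g(x)<z$ as $s\to0$, so small $s$ are not in $U_1$. Neither set is all of the connected interval $(0,T]$. Hence some $s$ lies in neither. ∎

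### B. Proof of Lemma 2

Sufficiency is clear. For necessity, call a line *flat* if $g$ is affine on it. Call a non-flat line *positive* or *negative* according as $g$ is convex or concave on it. A strict midpoint inequality persists on nearby lines, so the positive lines form an open set, and so do the negative lines.

Suppose $g$ is neither convex nor concave. Then both sets are nonempty, and $n\ge2$. Parts (i)–(iii) treat $n=2$.

(i) *No three flat lines form a triangle.* Suppose $\ell_1,\ell_2,\ell_3$ do. Subtract the affine function that agrees with $g$ at the vertices, so that $g=0$ on all three lines.

Any point $y$ off these lines lies inside a segment with endpoints on $\ell_1$ and $\ell_2$, for an open set of directions of the segment. Choose the direction so that the line through $y$ also meets $\ell_3$ and avoids the vertices. On this line, $g$ has three distinct zeros. A convex or concave function with three zeros vanishes between the outer two, so $g(y)=0$. Thus $g\equiv0$, a contradiction.

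(ii) *The flat lines have at most two directions.* Otherwise, three flat lines with distinct directions meet at a point $o$, by (i). A flat line that misses $o$ would form a triangle with two of them, so every flat line contains $o$.

The lines that miss $o$ form a dense set of lines. This set is connected, since the foot of the perpendicular from $o$ parametrizes it by $\mathbb R^2\setminus\{o\}$. It is also the disjoint union of its positive and negative members, which are nonempty open subsets. This is a contradiction.

(iii) *The function $g$ is quadratic.* Choose linear coordinates in which every flat line is parallel to an axis. The lines of positive slope form a connected set without flat members, so they all have one type. The same holds for the lines of negative slope. The two families together are dense, so their types are opposite.

Every line parallel to an axis is a limit of lines of both types, and so is flat by openness. Thus $g$ is affine in each variable, that is, $g=c_0+c_1x_1+c_2x_2+c_3x_1x_2$.

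(iv) *In any dimension, parallel lines have the same type.* On the plane spanned by two parallel lines, $g$ is quadratic, convex, or concave, by the case $n=2$. The quadratic case is clear.

In the convex case, each line is positive or flat. Suppose $g(y+te)=g(y)+ct$ for all $t$. For any $y'$ in the plane,

$$g(y'+te)=\lim_{k\to\infty}g\big((1-\tfrac1k)y'+\tfrac1k(y+kte)\big)\le g(y')+ct.$$

The convex function $t\mapsto g(y'+te)-ct$ is bounded above, so it is constant. Hence the parallel line is flat too. The concave case is symmetric.

(v) By (iv), the type of a line depends only on its direction. Every non-flat line therefore lies in a plane that contains a line of the opposite type, and $g$ is quadratic on that plane. So $g$ has degree at most two on every line.

Lagrange interpolation in each variable shows that $g$ is a polynomial. Restriction to a generic line through the origin shows that its degree is at most two. ∎

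### C. Proof of Lemma 3

Let $y\notin S$, let $x$ be a nearest point of $S$ to $y$, and put $\eta=y-x$. If $x+[0,1]v\subset S$, then $|\eta-\tau v|\ge|\eta|$ for $\tau\in[0,1]$, and so $\eta\cdot v\le0$.

Suppose some $x'\in S$ has $\delta:=\eta\cdot(x'-x)>0$. Join $x$ to $x'$ by a curve $[0,1]\to S$ with Lipschitz constant $V$. Let $K$ be the ball of radius $V$ about the origin, and for $k>0$ let

$$\Lambda(v)=k(V|\eta|-\eta\cdot v)\ge0,\qquad G=\max_{x+K}|g|.$$

The curve gives $\varphi(1,x)\le kV|\eta|-k\delta+G$. Taking $\tau=1$ in (3) gives $\varphi^{(1)}(1,x)\ge kV|\eta|-G$. For large $k$, this contradicts the hypothesis.

Hence $S$ lies in the half-space $\{x':\eta\cdot(x'-x)\le0\}$, which excludes $y$. So $S$ is an intersection of half-spaces. ∎

### D. Proof of Lemma 4

We first find a line $x_0+\mathbb Re$, an affine function $\ell$, and $r_0<r_1<r_2<r_3$ such that $x_0+[r_0,r_2]e\subset S$ and $\psi_0(r)=\ell(r)-g(x_0+re)$ satisfies

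$$\psi_0(r_0)>0,\quad\psi_0(r_1)<0,\quad\psi_0(r_2)>0,\quad\big[\psi_0(r_3)<0\ \text{ or }\ x_0+r_3e\notin S\big].\tag{10}$$

(i) *Case 1: $S$ is an affine subspace.* By Lemma 2, $g$ is neither convex nor concave on some line in $S$. Interpolate $g$ piecewise affinely on a finite grid of this line that witnesses both failures. The slope of the interpolant decreases at some node and increases at another.

Choose two such nodes with no change of slope between them. After reversing the line if necessary, the decrease is at $r_1$ and the increase is at $r_2>r_1$. Let $r_0$ be the node before $r_1$, and let $r_3$ be the node after $r_2$.

Let $\ell$ agree with the interpolant on $[r_1,r_2]$. The signs of $\psi_0$ at the four nodes are then $+,0,0,-$. Adding a small positive multiple of $r-(r_1+r_2)/2$ to $\ell$ gives (10).

(ii) *Case 2: $S$ is not an affine subspace.* Separate $S$ strictly from a point of its affine hull outside $S$. This gives a linear functional $\eta$ that is bounded above and nonconstant on $S$.

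Since $g$ is continuous and not convex on $S$, two points of $S$ violate the midpoint inequality. After moving one of them slightly within $S$, we may assume that $\eta$ takes different values at the two points. Orient the line through them so that $\eta$ increases. The line then leaves $S$, which provides $r_3$.

Let $r_0$ and $r_2$ be the parameters of the two points, let $r_1$ be their midpoint, and let $\ell$ be the chord raised slightly. This gives (10).

(iii) *Tilting.* By (10),

$$k=\max_{r\in[r_0,r_2)}\frac{-\psi_0(r)}{r_2-r}$$

is positive and is attained at some $b\in(r_0,r_2)$. The function $\psi(r)=\psi_0(r)+k(r_2-r)$ is nonnegative on $[r_0,r_2]$, vanishes at $b$, and is positive at $r_2$. Also $\psi(r_3)<\psi_0(r_3)$.

Move the origin of the line to a point of $[r_0,b)$ so close to $b$ that $\psi<\psi(r_2)/2$ between that point and $b$. The new parameters of $b,r_2,r_3$ are the required $\rho_1,\rho_2,\rho_3$. ∎

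### E. Proof of Theorem 1 and Remark 2

(i) *Statement 3 implies statement 1.* In cases 2 and 3 of Condition 1, apply Lemma 1 and let $z\downarrow J(\mathrm x)$.

In case 1, the velocity $v=(\mathrm x(T)-x)/T$ is admissible whenever $\mathrm x$ is. The function $\tau\mapsto\tau\Lambda(v)+g(x+\tau v)$ is convex. It is at most $J(\mathrm x)$ at $\tau=0$ and, by Jensen's inequality, at $\tau=T$. So it is at most $J(\mathrm x)$ throughout.

Statement 1 clearly implies statement 2.

(ii) *Statement 2 implies statement 3.* By Lemma 3, $S$ is convex. Suppose Condition 1 fails, and take the data of Lemma 4. Choose $\mu>0$ so small that $T:=\rho_2+h/\mu\ge\rho_3$. Define

$$K=[0,1]e,\qquad\Lambda(\nu e)=\lambda\nu+\mu(1-\nu).$$

Along a trajectory $x+r(\tau)e$, the expression in braces in (1) equals

$$z+\mu(\tau-r(\tau))-\psi(r(\tau)).\tag{11}$$

The choice $r(\tau)=\min\{\tau,\rho_2\}$ is admissible and keeps (11) at most $z$. Hence $\varphi(T,x)\le z$.

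Now consider $r(\tau)=\nu\tau$.

- If $\nu=1$, then by (c) the trajectory is inadmissible or (11) exceeds $z$ at $\tau=\rho_3$.
- If $\nu<1$ and $\nu T\ge\rho_1$, then (11) equals $z+\mu(1-\nu)\rho_1/\nu>z$ at $\tau=\rho_1/\nu$.
- If $\nu T<\rho_1$, then (11) exceeds $z+\mu(T-\rho_2)-h/2=z+h/2$ at $\tau=T$.

The minimum in (3) is attained, so $\varphi^{(1)}(T,x)>z$. This contradicts statement 2.

(iii) *Remark 2.* Extend the Lagrangian of (ii) to an affine function $\Lambda$ on $\mathbb R^n$. On a closed ball containing $K$, put

$$\Lambda_k(v)=\Lambda(v)+k\operatorname{dist}(v,K)^2+|v|^2/k.$$

The two-segment trajectory of (ii) now has cost at most $z+T|e|^2/k$.

The velocity $0$ is admissible and its cost does not depend on $k$, so the values of (3) are bounded above. Taking $\tau=T$ shows that their minimizers approach $K$. Every limit point is admissible, and $\Lambda_k\ge\Lambda$. The lower limit of these values is therefore at least the value $\varphi^{(1)}(T,x)>z$ of (ii). So (3) fails for large $k$. ∎

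### F. Proof of Theorem 2

Take the data of Lemma 4, so that $\psi\in C^1$. We construct a problem whose optimal trajectories follow a convex minorant of $\psi$. This is the classical taut-string construction.

(i) *The Lagrangian.* Let

$$I=\{r\ge0:x+re\in S\},\qquad d_0=\max\{r\in I:\psi\ge0\text{ on }[0,r]\}\in[\rho_2,\rho_3).$$

If $d_0$ is the right endpoint of $I$, put $d=d_0$ and $\epsilon_0=h/4$. Otherwise $\psi(d_0)=0$. In that case, choose $d\in I$ with $d>d_0$, $\psi(d)<0$, and $\psi<h/2$ on $[d_0,d]$, and put $\epsilon_0=\min\{h/4,-\psi(d)\}$.

Let $m=\max_{[0,d]}|\psi'|>0$, and fix $\Sigma>m$ with

$$\Sigma h/4\ge d(1+m^2/2).\tag{12}$$

The function $\theta(\sigma)=1+\Sigma\sigma-\sigma^2/2$ is increasing and concave on $[0,m]$. Define

$$K=[1/\theta(m),1]\,e,\qquad\Lambda(\nu e)=\lambda\nu+\nu\,\theta^{-1}(1/\nu).$$

The last term is the perspective of the convex function $\theta^{-1}$, so $\Lambda$ is continuous and convex.

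(ii) *Position as the independent variable.* Speeds are bounded away from zero. Admissible trajectories from $x$, of any duration, therefore correspond to pairs $(R,\sigma)$ with $R\in I$ and $\sigma:[0,R]\to[0,m]$ measurable, through $d\tau/dr=\theta(\sigma(r))$.

Put $y(r)=\int_0^r\sigma$. Since $\Lambda\,d\tau=(\lambda+\sigma)\,dr$,

$$\text{duration}=\int_0^R\theta(\sigma)\,dr,\qquad\text{cost}=z+\max_{[0,R]}(y-\psi).\tag{13}$$

For a trajectory with $N$ segments, $\sigma$ takes at most $N$ values.

(iii) *Convex minorants.* For $R\in(\rho_1,d_0]$, let $Y_R$ be zero on $[0,\rho_1]$ and equal to the greatest convex minorant of $\psi|_{[\rho_1,R]}$ on $[\rho_1,R]$. Since $\psi\ge0$ on $[0,R]$ and $\psi(\rho_1)=0$, the function $Y_R$ is convex and $0\le Y_R\le\psi$.

The closed contact set $C=\{r\in[\rho_1,R]:Y_R(r)=\psi(r)\}$ contains $\rho_1$ and $R$, and $Y_R$ is locally affine off $C$. At a point of $C\cap(0,R)$, the differentiable function $\psi$ touches the convex function $Y_R$ from above, so $Y_R'$ exists there and equals $\psi'$. Hence $w_R:=Y_R'$ is continuous and nondecreasing on $(0,R)$.

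If $r<r'$ and $w_R(r)<w_R(r')$, let $\tilde r$ and $\tilde r'$ be the first and last points of $C\cap[r,r']$. Then

$$w_R(r')-w_R(r)=\psi'(\tilde r')-\psi'(\tilde r).\tag{14}$$

So $w_R$ inherits the modulus of continuity of $\psi'|_{[0,d]}$ and extends continuously to $[0,R]$. It vanishes on $[0,\rho_1]$, and (14) with $r=\rho_1$ gives $0\le w_R\le m$. The measure $dw_R$ is carried by $C$.

(iv) *The horizon.* Define

$$T=\sup_{R\in(\rho_1,d_0]}\int_0^R\theta(w_R)\,dr<\infty.$$

Each pair $(R,w_R)$ has cost at most $z$. Extend each $w_R$ to $[0,d_0]$ by its final value. By the Arzelà–Ascoli theorem, a maximizing sequence of pairs has a convergent subsequence. Its limit has duration $T$ and cost at most $z$. Thus

$$\varphi(T,x)\le z.\tag{15}$$

Taking $R=\rho_2$, for which $\int_0^Rw_R=h$, gives

$$T\ge\Sigma h-dm^2/2.\tag{16}$$

(v) *The endpoint of a nearly optimal trajectory.* Let $(R,\sigma)$ have duration $T$ and cost $z+\epsilon$, where $\epsilon<\epsilon_0$. Then $R\le d$. In the first case of (i), this is the state constraint. In the second, it follows from $y\ge0$ and $\epsilon<-\psi(d)$.

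Since $\theta(\sigma)\le1+\Sigma\sigma$, (13) gives $T\le d+\Sigma(\psi(R)+\epsilon)$. With (12) and (16), this yields $\psi(R)>h/2$, and hence $R\in(\rho_1,d_0]$.

Write $Y=Y_R$ and $w=w_R$. Then

$$w(0)=0,\qquad w(R)\ge\psi(R)/R\ge\gamma:=h/(2d).\tag{17}$$

(vi) *A stability estimate.* We have the identity

$$\theta(\sigma)=\theta(w)+(\Sigma-w)(\sigma-w)-\tfrac12(\sigma-w)^2.$$

On $C$, we have $y-Y=y-\psi\le\epsilon$. Integration by parts therefore gives

$$\int_0^R(\Sigma-w)(\sigma-w)\,dr=(\Sigma-w(R))(y-Y)(R)+\int_0^R(y-Y)\,dw\le\Sigma\epsilon.$$

Since $\int_0^R\theta(w)\,dr\le T=\int_0^R\theta(\sigma)\,dr$, we obtain

$$\epsilon\ge\frac1{2\Sigma}\int_0^R(\sigma-w)^2\,dr.\tag{18}$$

(vii) *Proof of (5).* Suppose $\sigma$ takes its values in a set $P$ of at most $N$ points. Some point of $[0,\gamma]$ is at distance at least $\gamma/(2N)$ from $P$, and by (17) $w$ attains this value.

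Choose $\delta_N\in(0,\rho_1]$ so that $\psi'$ varies by at most $\gamma/(4N)$ on subintervals of $[0,d]$ of length $\delta_N$. By (14), $\operatorname{dist}(w,P)\ge\gamma/(4N)$ on a subinterval of $[0,R]$ of length $\delta_N$. Then (15) and (18) give

$$\varphi^{(N)}(T,x)-\varphi(T,x)\ge\min\Big\{\epsilon_0,\frac{\delta_N\gamma^2}{32\Sigma N^2}\Big\}>0.$$

(viii) *The lower bound in (6).* Let $M'>0$ be a Lipschitz constant of $\psi'$ on $[0,d]$. By (14), $w$ is Lipschitz with $0\le w'\le M'$.

The set $\{s:\operatorname{dist}(s,P)\le t\}$ has measure at most $2Nt$. Changing variables, we find

$$M'\int_0^R\operatorname{dist}(w,P)^2\,dr\ge\int_0^\gamma\operatorname{dist}(s,P)^2\,ds\ge\int_0^{\gamma/(2N)}2t(\gamma-2Nt)\,dt=\frac{\gamma^3}{12N^2}.$$

By (15) and (18), the lower bound holds with $\kappa=\min\{\epsilon_0,\gamma^3/(24\Sigma M')\}$.

(ix) *The upper bound in (6).* For any Lagrangian, interpolate an admissible $\mathrm x$ at the times $jT/N$, $j=0,\dots,N$. The interpolant is admissible because $S$ and $K$ are convex.

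Let $F(\tau)$ be the expression in braces in (1) for the interpolant. By Jensen's inequality, $F\le J(\mathrm x)$ at the nodes. Between consecutive nodes, $F'$ is Lipschitz with constant $MV^2$. Hence $F\le J(\mathrm x)+MV^2(T/N)^2/8$ on $[0,T]$. Taking the infimum over $\mathrm x$ completes the proof. ∎

### G. Proof of Corollary 1

By Theorem 1 and attainment in (3), $\varphi(T,x)\le g(x)+\zeta$ if and only if some $v\in K$ satisfies $\tau a(v)+\tau^2q(v)\le\zeta$ for all $\tau\in(0,T]$. With $\omega=1/\tau$, this reads

$$q(v)\le\min_{\omega\ge1/T}\big\{\zeta\omega^2-a(v)\omega\big\}.$$

If $Ta(v)\le2\zeta$, the minimum is attained at $\omega=1/T$, which gives (7). If $Ta(v)\ge2\zeta$, the minimum equals $-a(v)^2/(4\zeta)$, which gives (8). ∎

## References

[1] D. Lee and C. J. Tomlin, "Lax formulae for efficiently solving two classes of state-constrained optimal control problems," arXiv:2109.00140, 2021.

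[2] P. D. Lax, "Hyperbolic systems of conservation laws II," *Comm. Pure Appl. Math.*, vol. 10, pp. 537–566, 1957.

[3] E. Hopf, "Generalized solutions of non-linear equations of first order," *J. Math. Mech.*, vol. 14, pp. 951–973, 1965.

[4] M. Bardi and L. C. Evans, "On Hopf's formulas for solutions of Hamilton-Jacobi equations," *Nonlinear Anal.*, vol. 8, pp. 1373–1381, 1984.

[5] J. Darbon and S. Osher, "Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere," arXiv:1605.01799, 2016.

[6] D. Lee and C. J. Tomlin, "A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems," arXiv:2106.13440, 2021.

[7] Y. Kim and I. Yang, "On representation formulas for optimal control: A Lagrangian perspective," arXiv:2204.02050, 2022.

[8] E. N. Barron and H. Ishii, "The Bellman equation for minimizing the maximum cost," *Nonlinear Anal.*, vol. 13, pp. 1067–1090, 1989.

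[9] E. N. Barron and R. Jensen, "Hopf formulas for nonlinear obstacle problems," *Minimax Theory Appl.*, vol. 5, pp. 181–198, 2020.

[10] E. N. Barron, "A survey of Hopf-Lax formulas and quasiconvexity in PDEs," *Trudy Inst. Mat. Mekh. UrO RAN*, vol. 27, no. 3, pp. 237–245, 2021.

[11] E. N. Barron and R. Jensen, "Lax formula for obstacle problems," *Minimax Theory Appl.*, vol. 4, 2019 (cited from memory).

[12] N. Augier, M. Korda, and R. Rios-Zertuche, "Young measure relaxation gaps for controllable systems with smooth state constraints," arXiv:2503.13776, 2025.

[13] A. Marchaud, "Les surfaces du second ordre en géométrie finie," *J. Math. Pures Appl.*, vol. 15, pp. 293–300, 1936.

[14] T. Bisztriczky, "Hypersurfaces of order two," *Trans. Amer. Math. Soc.*, vol. 220, pp. 205–233, 1976.

[15] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.
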